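# Convergence of Exact Regularization for Nonlinearities That Are Analytic Only Near the Critical Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Łojasiewicz–Simon inequality for semilinear elliptic energies with analytic coefficients and a nonlinearity that is merely measurable and locally bounded. The nonlinearity must be analytic only near the critical values of the reference function, and near its boundary values when these are free. We deduce that bounded exact regularization iterates converge as a whole as soon as one limit point satisfies this condition and, in constrained problems, determines its multiplier. The nonlinearity may be any maximal monotone graph on the real line when the regularization parameter is zero. For a positive parameter it must be locally Lipschitz or Heaviside's graph. We also obtain a convergence theorem for the semilinear heat equation. Finally, we show that with a coefficient that is only $C^\infty$, the iteration for the plasma problem can fail to converge for an open set of initial data.

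## 1. Introduction

This paper concerns the convergence of iterative methods for the problem

$$-\Delta u\in\partial G(x,u)\ \text{ in }\Omega,\qquad G(x,s)=a(x)\,\Gamma(s-\zeta(x)),\tag{1.1}$$

with $\Gamma$ convex. Fernández-Cara and Moreno [10] introduced the scheme

$$-\Delta u_{k+1}=p_k,\qquad p_{k+1}\in\partial G\big(x,u_{k+1}+\lambda(p_k-p_{k+1})\big),\tag{1.2}$$

together with constrained versions for confined plasmas and vortex pairs. For $\lambda=0$, the plasma version is the iteration of Berestycki and Brézis [3]. The results of [10] give convergent subsequences. They leave open whether the sequence that one computes has a limit.

When solutions may be degenerate, the usual tool is the gradient inequality of Łojasiewicz [13]. In finite dimensions it yields convergence for many descent methods [1], [2]. Its extension to elliptic energies by Simon [16] requires analyticity in the unknown over the whole range of the solution; see also [6]. Feireisl and Simondon [9] allow a singularity at zero for nonnegative solutions, under conditions on the holomorphic extension there. These results do not cover a free boundary in (1.1), where $\Gamma$ is singular in the interior of the range. For thresholding schemes, convergence has been obtained from second order stability [5].

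Our main result, Theorem 2.2, says that *analyticity of $\Gamma$ is needed only near the critical values of $u-\zeta$*. Elsewhere $\Gamma'$ may be any locally bounded measurable function. For instance, it may have a dense set of jumps or a Cantor part. No stability or nondegeneracy is assumed.

The reason is that, away from critical points, a function can be varied by moving its level sets instead of changing its values. In such coordinates $\Gamma$ is only a fixed coefficient, and the energy is analytic. The change of variables is a form of the partial hodograph transform [12]. Related ideas appear in the analytic description of steady Euler flows by their flow lines [7], and in the use of gradient inequalities for domain variations [8]. The reduction to finite dimensions is Simon's, and the summation argument is that of [1], [2].

The price is analyticity in $x$, and Theorem 6.1 shows that it cannot be weakened to $C^\infty$. The model for that example is the spiral valley of [14]. Nonconvergent heat flows with specially constructed smooth nonlinearities $f(x,u)$ are given in [15]. Here the nonlinearity is the standard $u_+$ of [17], and only a weight is chosen. We do not treat the case in which every limit point has a singular free boundary.

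Section 2 proves the inequality, and Section 3 applies it to (1.2). Sections 4 and 5 treat the heat equation and the two free boundary problems of [10]. Section 6 contains the counterexample.

## 2. The Gradient Inequality

Let $\Omega\subset\mathbf R^N$ be a smooth bounded domain, and fix a finite $r>\max(N,2)$. In Sections 2–5, $a>0$ and $\zeta$ are real analytic near $\overline\Omega$. The function $\Gamma$ is locally Lipschitz, and $\Sigma\subset\mathbf R$ is a closed set outside which it is analytic. Convexity is not needed in this section. We put

$$J(u)=f(u)-\int_\Omega a\,\Gamma(u-\zeta)\,dx,\qquad u\in V,$$

in one of three settings:

- **(A)** $V=H_0^1(\Omega)$ and $f(u)=\frac12\|\nabla u\|_2^2$.
- **(B)** $V=H_0^1(\Omega)\oplus\mathbf R$ and $f(u)=\frac12\|\nabla u\|_2^2+I\beta(u)$, where $I>0$ and $\beta(u)$ is the boundary value.
- **(C)** $V=H_0^1(\Omega)$ and $f(u)=\sqrt\eta\,\|\nabla u\|_2$, where $\eta>0$ and only $u\ne0$ is considered.

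They correspond to problems (3.1), (5.1) and (6.1) of [10]. The space $V$ has the $H^1$ norm.

We call $u\in V\cap C^1(\overline\Omega)$ *transversal* if $v=u-\zeta$ satisfies

$$x\in\overline\Omega,\quad v(x)\in\Sigma\quad\Longrightarrow\quad\nabla v(x)\ne0,\tag{2.1}$$

and if, in setting (B), $v(\partial\Omega)\cap\Sigma=\emptyset$. This condition is open in $C^1$. It implies that null subsets of $\Sigma$ have null preimages under $v$. Hence $\Gamma'(v)$ is defined a.e., and we can set $J'(u)=f'(u)-a\Gamma'(v)\in V'$.

**THEOREM 2.2.** *Let $u_*\in V\cap W^{2,r}$ be transversal. There exist $\theta\in(0,\frac12]$, $C>0$ and a neighborhood $\mathcal U$ of $u_*$ in $V\cap C^1(\overline\Omega)$ such that, for $u\in\mathcal U\cap W^{2,r}$,*

$$|J(u)-J(u_*)|^{1-\theta}\le C\big(1+\|u\|_{W^{2,r}}\big)\|J'(u)\|_{V'}.\tag{2.3}$$

*In setting (A) the right side may be replaced by $C\|J'(u)\|_2$. If $J'(u_*)\neq0$, the left side may be replaced by $1$ in both statements.*

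*Proof. Step 1: the coordinates.* Put $v_*=u_*-\zeta$. Choose a smooth $\chi$ with $0\le\chi\le1$ that vanishes near $v_*^{-1}(\Sigma)$ and equals $1$ near the critical set of $v_*$. In (B) we also take $\chi=1$ near $\partial\Omega$. Let $X=(1-\chi)X_0$, where $X_0$ is a smooth vector field uniformly close to $\nabla v_*$. Then

$$m:=\chi+X\cdot\nabla v_*>0\quad\text{on }\overline\Omega.$$

Let $h\in V$ be small in $C^1$. The map $\Phi_h=\mathrm{id}-hX$ fixes $\partial\Omega$ pointwise and is a diffeomorphism of $\overline\Omega$. Define $v_h$ and $E$ by

$$v_h\circ\Phi_h=v_*+\chi h,\qquad E(h)=J(v_h+\zeta).\tag{2.4}$$

Note that $v_h+\zeta\in V$, with boundary value $\beta(u_*)+\beta(h)$ in (B).

Every $u\in V\cap W^{2,r}$ that is $C^1$-close to $u_*$ is obtained in this way. To see this, extend $v=u-\zeta$ and $v_*$ beyond $\overline\Omega$ by a fixed linear extension operator, and solve

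$$v(x-hX(x))=v_*(x)+\chi(x)h$$

for $h=h(x)$. The $h$-derivative of the difference of the two sides is close to $-m$. So there is a unique small solution. It has the required boundary values, and

$$\nabla h=\frac{(\mathrm{Id}-hDX)^T(\nabla v\circ\Phi_h)-\nabla v_*-h\nabla\chi}{m_h},\qquad m_h:=\chi+X\cdot(\nabla v\circ\Phi_h).$$

This formula shows that $\|h\|_{C^1}\to0$ as $u\to u_*$ in $C^1$, and then that $h\in W^{2,r}$.

*Step 2: analyticity.* Write $\xi$ for $\nabla h$, and let $A=\mathrm{Id}-hDX-X\otimes\xi$. Changing variables gives $\frac12\|\nabla u\|_2^2=\int L_1(x,h,\nabla h)$ and $\int a\Gamma(v)=\int L_2(x,h,\nabla h)$, where

$$L_1=\tfrac12\big|A^{-T}(\nabla v_*+\chi\xi+h\nabla\chi)+\nabla\zeta(x-hX)\big|^2\det A,$$

$$L_2=a(x-hX)\,\Gamma(v_*+\chi h)\det A.$$

The values of $v_*$ on the support of $\chi$ form a compact subset of $\mathbf R\setminus\Sigma$. Hence

$$\Gamma(v_*+\chi h)=\Gamma(v_*)+\sum_{j\ge1}\frac{\chi^j\,\Gamma^{(j)}(v_*)}{j!}\,h^j,$$

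and the Lipschitz norms of the coefficients grow at most geometrically. The same holds for the expansions of $a(x-hX)$ and $\nabla\zeta(x-hX)$. Since $\nabla v_*\in W^{1,r}$, both $L_i$ are convergent power series in $(h,\xi)$ with coefficients in the Banach algebra $W^{1,r}(\Omega)$.

Let $Y\subset V'$ be $L^r$ in (A) and (C), and $L^r\oplus\mathbf R\beta$ in (B). It follows that, near zero:

- $E$ is analytic on $V\cap W^{2,r}$, and $E'$ is analytic from this space into $Y$.
- $E''(h)$ is a bounded symmetric operator $V\to V'$ that depends continuously on $h\in V\cap C^1$.

*Step 3: ellipticity.* At $h=0$ we have $\det A=1-X\cdot\xi$ and

$$A^{-T}(\nabla v_*+\chi\xi)=\nabla v_*+\frac{m\,\xi}{1-X\cdot\xi}.$$

Thus $L_2(x,0,\xi)$ is affine in $\xi$, while $L_1(x,0,\xi)$ is an affine function plus $m^2|\xi|^2/(2-2X\cdot\xi)$. Up to a term of rank one in (C), we obtain

$$E''(0)[\psi,\psi]=\int_\Omega\big(c_0m^2|\nabla\psi|^2+\psi\,b\cdot\nabla\psi+c\,\psi^2\big),$$

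with a constant $c_0>0$ and $b,c\in W^{1,r}$.

Therefore $E''(0):V\to V'$ is Fredholm of index zero. So is $E''(0):V\cap W^{2,r}\to Y$, because its principal part is $-c_0m^2\Delta$, its other coefficients are in $L^r$, and $W^{2,r}$ embeds compactly in $C^1$.

Let $Z$ be the kernel in $V$. It annihilates the range of the second operator, whose kernel therefore has dimension at least $\dim Z$. Hence $Z\subset W^{2,r}$. If $P$ is the $L^2$ projection onto $Z$, then $E''(0)+P$ is injective, and so is an isomorphism in both pairs of spaces.

*Step 4: the inequality for $E$.* Suppose that $E'(0)=0$. The analytic inverse function theorem gives an analytic map $z\mapsto H(z)\in V\cap W^{2,r}$, defined for small $z\in Z$, with

$$E'(H(z))+PH(z)=z,\qquad H(0)=0.$$

Łojasiewicz's theorem [13] states that an analytic function $e$ of finitely many variables satisfies $|e(z)-e(0)|^{1-\theta}\le C|\nabla e(z)|$ near zero, for some $\theta\in(0,\frac12]$. For $e=E\circ H$ this gives

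$$|E(H(z))-E(0)|^{1-\theta}\le C\|E'(H(z))\|_{V'}.$$

Given $h$ small in $C^1$, put $\bar h=H(Ph)$. Then $(E'+P)(h)-(E'+P)(\bar h)=E'(h)$. On the segment from $\bar h$ to $h$, the operator $E''+P$ is close to the isomorphism $E''(0)+P$. Hence $\|h-\bar h\|_V\le C\|E'(h)\|_{V'}$, and consequently

$$\|E'(\bar h)\|_{V'}\le C\|E'(h)\|_{V'},\qquad |E(h)-E(\bar h)|\le C\|E'(h)\|_{V'}^2.$$

Together these estimates give

$$|E(h)-E(0)|^{1-\theta}\le C\|E'(h)\|_{V'}.\tag{2.5}$$

If $E'(0)\neq0$, then (2.5) holds with $1$ on the left, by continuity.

*Step 5: return to $J$.* Let $u=v_h+\zeta$ as in Step 1, and let $\psi\in V\cap W^{2,r}$. The function $v_{h+t\psi}(x)$ is $C^1$ in $(t,x)$. By (2.4), its $t$-derivative is $(m_{h+t\psi}\psi)\circ\Phi_{h+t\psi}^{-1}$, which is bounded in $H^1$ for small $t$. So the difference quotients at $t=0$ converge uniformly and weakly in $H^1$.

This suffices to differentiate $f$. The other term of $J$ can be differentiated by dominated convergence, since $\Gamma$ is locally Lipschitz and is differentiable at $v_h(x)$ for a.e. $x$. Thus

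$$\langle E'(h),\psi\rangle=\big\langle J'(u),(m_h\psi)\circ\Phi_h^{-1}\big\rangle.$$

Functions in $W^{1,r}$ are multipliers of $H^1$. Hence the map $\psi\mapsto(m_h\psi)\circ\Phi_h^{-1}$ has norm at most $C(1+\|u\|_{W^{2,r}})$ on $V$, and at most $C$ on $L^2$. For $h=0$ it is an automorphism of $V$, so $E'(0)=0$ exactly when $J'(u_*)=0$. All the assertions now follow from (2.5). □

## 3. Convergence of the Iterates

In this section $\Gamma$ is convex. Let $S$ be the inverse of $-\Delta$ with zero boundary values, and put $|p|_{-1}^2=\int pSp$.

**ALGORITHM** ($\lambda\ge0$ is fixed). Given $p_k$, and writing $\delta_k=p_{k+1}-p_k$, solve

$$w_{k+1}=Sp_k,\qquad u_{k+1}=\nu_{k+1}w_{k+1}+\beta_{k+1},\qquad p_{k+1}\in\partial G(x,u_{k+1}-\lambda\delta_k).\tag{3.1}$$

The multipliers are chosen as follows.

- In (A), $\nu_k=1$ and $\beta_k=0$.
- In (B), $\nu_k=1$, and the $\beta_k$ are such that $\int p_k=I$ for all $k$.
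- In (C), $\beta_k=0$, and the $\nu_k>0$ are such that $|p_k|_{-1}^2=\eta$ for all $k$. Here we assume that $\Gamma$ is nondecreasing.

These are the schemes (3.3), (5.3) and (6.5) of [10]. In each case $f'(u_{k+1})=p_k$ in $V'$.

We call the sequence *bounded* if $\|p_k\|_\infty$, $|\beta_k|$, $\nu_k$ and $1/\nu_k$ are bounded. Then $u_k$ is bounded in $W^{2,r}$ and precompact in $C^1(\overline\Omega)$. In (A), boundedness is automatic if $p_0$ and $\Gamma'$ are bounded.

**THEOREM 3.2.** *Assume one of the following:*

1. *$\lambda=0$, and $\Gamma$ is any convex function;*
2. *$\lambda>0$, and $\Gamma'$ is locally Lipschitz;*
3. *$\lambda>0$, and $\Gamma(s)=s_+$.*

*Suppose that a bounded sequence satisfying (3.1) has a transversal limit point $u_*$. In (B) and (C), suppose also that $\Delta u_*/a$ is not constant. Then $J'(u_*)=0$ and the whole sequence $u_k$ converges to $u_*$ in $C^1(\overline\Omega)$. Moreover, $\|w_k-\lim w_j\|_{C^1}\le Ck^{-\mu}$ for some $\mu>0$.*

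As in [10], we use the dual energy

$$J_k^*=\int_\Omega G^*(x,p_k)-f^*(p_k).$$

Here $f^*(p_k)=\int p_ku_{k+1}-f(u_{k+1})$, which equals $\frac12|p_k|_{-1}^2$ in (A) and (B), and $0$ in (C).

Put $\hat u=u_{k+1}-\lambda\delta_k$. Then $G^*(x,p_{k+1})=p_{k+1}\hat u-G(x,\hat u)$. In all three settings,

$$f^*(p_{k+1})-f^*(p_k)-\int u_{k+1}\delta_k=\tfrac12\nu_{k+1}|\delta_k|_{-1}^2.$$

Hence

$$D_k:=J_k^*-J_{k+1}^*=B_k+\lambda\|\delta_k\|_2^2+\tfrac12\nu_{k+1}|\delta_k|_{-1}^2,\tag{3.3}$$

where $B_k=\int[G^*(x,p_k)+G(x,\hat u)-p_k\hat u]\ge0$. Also,

$$J_k^*-J(u_{k+1})=\int_\Omega\big[G^*(x,p_k)+G(x,u_{k+1})-p_ku_{k+1}\big]\ge0.\tag{3.4}$$

We need the following estimates, which are proved after the theorem.

**LEMMA 3.5.** *Let $\sigma=\frac12$ in cases 1 and 2, and $\sigma=\frac13$ in case 3. If $\mathcal U$ is small enough, $k\ge1$ and $u_{k+1}\in\mathcal U$, then*

$$\|J'(u_{k+1})\|_{V'}\le CD_k^\sigma,\qquad J_k^*-J(u_{k+1})\le CD_k^{2\sigma},\qquad\|w_{k+2}-w_{k+1}\|_1\le CD_k^{1-\sigma}.$$

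*Proof of Theorem 3.2.* By (3.3) and (3.4), $J_k^*$ decreases to a finite limit and $D_k\to0$. Thus $\delta_k\to0$ in $H^{-1}$ and $\lambda\delta_k\to0$ in $L^2$. The graph of the subdifferential is strongly–weakly closed in $L^2$, so every limit point $u$ satisfies $f'(u)\in\partial G(x,u)$. In particular $J'(u_*)=0$. By the lemma, $e_k:=J_k^*-J(u_*)$ decreases to zero.

Let $w_*$ be the limit of $w_k$ along a subsequence with $u_k\to u_*$, and put $p_*=-\Delta w_*$. We claim that no other limit point $u'$ corresponds to $w_*$. Otherwise $u'-u_*$ would be a nonzero constant in (B), or a nonzero multiple of $w_*>0$ in (C). For a.e. $x$, the function $\Gamma$ would then be affine, with slope $p_*(x)/a(x)$, between $u_*(x)-\zeta(x)$ and $u'(x)-\zeta(x)$. These intervals overlap for nearby points. So $p_*/a$ would be constant, which is excluded.

By compactness, there is therefore $\rho>0$ such that, for large $k$,

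$$\|w_k-w_*\|_1<\rho\quad\Longrightarrow\quad u_k\in\mathcal U.\tag{3.6}$$

When $u_{k+1}\in\mathcal U$, Theorem 2.2 and the lemma give $e_k^{1-\theta}\le CD_k^\sigma$. By concavity of $s\mapsto s^\theta$,

$$\|w_{k+2}-w_{k+1}\|_1\le CD_k\,e_k^{\theta-1}\le C(e_k^\theta-e_{k+1}^\theta).\tag{3.7}$$

If $e_k=0$, then $D_k=0$ and the outer inequality is trivial.

Start at a large index where both $\|w_{k+1}-w_*\|_1$ and $e_k$ are small. By induction, (3.6) and (3.7) keep all later iterates in $\mathcal U$, and $\|w_{k+1}-w_*\|_1\le Ce_k^\theta$. The claim then gives $u_k\to u_*$.

Finally, $e_k-e_{k+1}\ge ce_k^3$, so $e_k\le Ck^{-1/2}$. Interpolation between $L^1$ and $W^{2,r}$ gives the rate. □

*Proof of Lemma 3.5.* Write $u=u_{k+1}$, $v=u-\zeta$, $\bar p=a\Gamma'(v)$ and $q=|p_k-\bar p|$. Thus $J'(u)=p_k-\bar p$. In cases 1 and 2 the third estimate follows from (3.3).

In case 1, $\bar p=p_{k+1}$ and (3.4) equals $B_k$. So (3.3) also gives the first two estimates. In (B) we use here that $\int\delta_k=0$.

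In case 2, $q\le C|\delta_k|$. By convexity, (3.4) is at most $B_k+\lambda\int q|\delta_k|$, and (3.3) applies again.

In case 3, $p_{k+1}$ is the pointwise projection of $p_k+v/\lambda$ onto $[0,a]$. Hence $|\delta_k|=\min(q,|v|/\lambda)\ge cq|v|$. Since $G^*(x,p)=\zeta p$ on $[0,a]$, the quantity (3.4) equals $\int q|v|$, and

$$D_k\ge\int|v||\delta_k|\ge c\int qv^2.$$

Near each zero of $u_*-\zeta$, some directional derivative of $v$ is bounded away from zero. Extend $v$ and $\psi\in H^1$ beyond $\Omega$, and integrate along that direction. This gives

$$\int_{\{|v|<t\}}\psi^2\le Ct\|\psi\|_{H^1}^2\qquad(t>0).$$

In particular $|\{|v|<t\}|\le Ct$. Dyadic summation also gives $\int\psi^2/(t^2+v^2)\le Ct^{-1}\|\psi\|_{H^1}^2$. Splitting the integrals at $|v|=t$, we find

$$\int q|v|+\int|\delta_k|\le C(t^2+D_k/t),$$

$$\Big(\int q|\psi|\Big)^2\le C\int q\,(t^2+v^2)\int\frac{\psi^2}{t^2+v^2}\le C(t^2+D_k/t)\|\psi\|_{H^1}^2.$$

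Take $t=D_k^{1/3}$, or let $t\to0$ if $D_k=0$. Since $S$ is bounded on $L^1$, all three estimates follow. □

## 4. Applications (I): The Semilinear Heat Equation

Let $\gamma:\mathbf R\to\mathbf R$ be a locally bounded Borel function that is analytic outside a closed set $\Sigma$. Consider

$$u_t-\Delta u=\gamma(u)\ \text{ a.e. in }\Omega\times(0,\infty),\qquad u=0\ \text{ on }\partial\Omega.\tag{4.1}$$

Solutions are understood to have $u_t$ and $D^2u$ in $L^r$, locally in $t>0$. By parabolic regularity, a bounded solution has an orbit that is precompact in $C^1(\overline\Omega)$ for $t\ge1$.

**THEOREM 4.2.** *Suppose that a bounded solution of (4.1) has a limit point $u_*$, as $t\to\infty$, none of whose critical values on $\overline\Omega$ lies in $\Sigma$. Then $u_*$ is an equilibrium, and $u(t)\to u_*$ in $C^1(\overline\Omega)$.*

*Proof.* Use setting (A) with $a=1$, $\zeta=0$ and $\Gamma(s)=\int_0^s\gamma$. The chain rule for Lipschitz functions gives $\frac d{dt}J(u)=-\|u_t\|_2^2$. Hence $e(t)=J(u(t))-J(u_*)$ decreases to zero.

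There are therefore times $t_j\to\infty$ with $u(t_j)\to u_*$ and $\|u_t(t_j)\|_2\to0$. It follows that $\Delta u_*\in L^\infty$, so Theorem 2.2 applies. For a.e. $t$ with $u(t)\in\mathcal U$ we have $J'(u)=-u_t$. The last assertion of that theorem then shows that $J'(u_*)=0$.

If $e$ vanishes at some time, the solution is stationary from then on. Otherwise, $\|u_t\|_2\le-C\frac d{dt}e^\theta$ as long as $u(t)\in\mathcal U$. The $L^2$ and $C^1$ topologies agree on the closure of the orbit. Integrating from a large $t_j$, we see that the orbit stays in $\mathcal U$ and has finite length in $L^2$. □

For example, suppose that $\gamma$ is analytic on $(0,\infty)$ and $\gamma(s)\ge-Cs$ for small $s\ge0$. Then every bounded nonnegative solution converges. Indeed, take $\Sigma=(-\infty,0]$. By the strong maximum principle and Hopf's lemma, each limit point is either zero or transversal. This allows functions such as $\gamma(s)=2+\sin(1/s)$ for $s>0$.

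## 5. Applications (II): Plasmas and Vortex Pairs

Take $N=2$, $\zeta=0$ and setting (B). Assume that $\Gamma'$ is nondecreasing, locally Lipschitz, of polynomial growth and zero on $(-\infty,0]$. Assume also that $\Gamma'(+\infty)\int a>I$. The plasma region is $\{u>0\}$, and it has a free boundary when $\beta(u)<0$.

**THEOREM 5.1.** *Let $\lambda\ge0$ and $p_0\in L^\infty$. Every sequence satisfying (3.1) is bounded. It converges if it has a limit point $u_*$ with $\beta(u_*)<0$ for which one of the following holds:*

*(a) $\Omega$ is simply connected, $\Gamma$ is analytic on $(0,\infty)$, and $\{u_*>0\}$ is connected.*

*(b) $a$ is constant, $\Omega$ is symmetric about both axes and convex in both axis directions, and $\Gamma$ is analytic near the single value $\max u_*$.*

*Proof.* For some $s>1$ we have $G^*(x,p)\ge c|p|^s-C$. For $k\ge1$ we have $p_k\ge0$, so

$$|p_k|_{-1}^2\le I\|Sp_k\|_\infty\le C\|p_k\|_s.$$

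By (3.3), $p_k$ is bounded in $L^s$, $w_k$ is bounded in $L^\infty$, and $\lambda\delta_k\to0$ in $L^2$.

If $\beta_k\to+\infty$ along a subsequence, Fatou's lemma gives $I\ge\Gamma'(+\infty)\int a$. If $\beta_k\to-\infty$, then $p_k\to0$ in measure, and hence in $L^1$. Both are impossible, so $u_k$ is uniformly bounded. The pointwise inequality $p_{k+1}\le\max(p_k,a\Gamma'(u_{k+1}))$ now bounds $p_k$.

The function $\Delta u_*/a$ vanishes near $\partial\Omega$ but not everywhere. By Theorem 3.2, it remains to check transversality.

In (a), take $\Sigma=\{0\}$. We have $\Delta u_*+c(x)u_*=0$ with $c$ bounded. Suppose that $u_*$ and $\nabla u_*$ vanish at $x_0$. By the Hartman–Wintner theorem [11], $u_*$ is asymptotic there to a nonzero homogeneous harmonic polynomial of degree at least two. Join two consecutive positive sectors by a path in $\{u_*>0\}$. This yields a Jordan curve through $x_0$ on which $u_*\ge0$ and inside which $u_*$ takes negative values. Its interior lies in $\Omega$, which contradicts superharmonicity.

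In (b), $u_*-\beta(u_*)$ is a positive solution of an autonomous Dirichlet problem with Lipschitz nonlinearity. The moving plane theorem [4] gives $x_i\partial_iu_*<0$ in $\Omega$ wherever $x_i\ne0$. So $\max u_*$ is the only interior critical value. Take for $\Sigma$ the half-line $[0,\infty)$ with a small open neighborhood of this value removed. □

Consider in particular Temam's model $\Gamma(s)=s_+^2/2$, with a constant $a$ larger than the first Dirichlet eigenvalue. Testing with the first eigenfunction shows that every solution has $\beta<0$. On the domains in (b), the iteration therefore converges for every $\lambda\ge0$ and every bounded $p_0$ with $\int p_0=I$.

The vortex problem of [10] is setting (C) with $\Gamma(s)=s_+$, a constant $a$, and speed $1/\nu$. Transversality means that $\nabla(u_*-\zeta)\neq0$ on $\{u_*=\zeta\}$. For analytic $\zeta$ and every $\lambda\ge0$, Theorem 3.2 gives convergence of each bounded sequence that has such a limit point with nonconstant vorticity. Cores with a stagnation point on their boundary are not covered.

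## 6. A Counterexample with a Smooth Coefficient

We keep setting (B), with $N=2$, $\zeta=0$ and $\Gamma(s)=s_+^2/2$. Let $\mathcal P=\{p\in L^2:p\ge0,\ \int p=I\}$.

**THEOREM 6.1.** *Let $\Omega$ be smooth, bounded and simply connected. There is a positive $a\in C^\infty(\overline\Omega)$ with the following property. For each $\lambda\ge0$ and all $p_0$ in a nonempty relatively open subset of $\mathcal P$, the limit points of $w_k$ in $H_0^1$ form a simple closed curve. All the corresponding solutions are transversal, with $\beta<0$ and a connected plasma region.*

Write $\|w\|=\|\nabla w\|_2$ on $H_0^1$. For a positive weight $a$, set $F(w)=\frac12\|w\|^2-g(w)$, where

$$g(w)=\min_{\beta}\Big\{\tfrac12\int a(w+\beta)_+^2-I\beta\Big\}=\max_{p\in\mathcal P}\int\Big(pw-\frac{p^2}{2a}\Big).\tag{6.2}$$

Denote the minimizer by $\beta_a(w)$. By strong concavity in $p$, the gradient $g'(w)=a(w+\beta_a(w))_+$ is Lipschitz on $L^2$. The iteration reads $p_{k+1}=g'(w_{k+1}-\lambda\delta_k)$ and is uniquely defined. We have

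$$c\|\delta_k\|_2^2\le c\|p_k-g'(w_{k+1})\|_2^2\le J_k^*-F(w_{k+1})\le CD_k,\qquad\|F'(w_{k+1})\|^2\le CD_k.\tag{6.3}$$

The first inequality follows from monotonicity of $g'$, and the second from strong concavity. The last two follow as in cases 1 and 2 of Lemma 3.5, with $g$ in place of $\int G$.

Let $\varrho\,|dx|^2$ be the hyperbolic metric of $\Omega$, with distance $d$, and fix $o\in\Omega$. Let $\kappa$ be the first Dirichlet eigenvalue of a hyperbolic disc of radius $1$. Choose a positive $a_0\in C^\infty(\overline\Omega)$ equal to $\kappa\varrho$ on $\{d(\cdot,o)\le4\}$.

Continue the positive radial eigenfunction beyond radius $1$ by a radial harmonic function, with matching derivative and total flux $I$. Call the resulting profile $U$. Then $U'<0$ on $(0,\infty)$, and $\beta_0=U(\infty)$ is finite and negative.

For $d(y,o)<3$, the function $u_y=U(d(\cdot,y))$ solves the plasma problem with weight $a_0$. The profile $U$ is $C^2$ and piecewise smooth, so the functions $W_y=u_y-\beta_0$ form a $C^2$ surface in $H_0^1$. Nearby points can be written as $w=W_y+z$, with $z$ normal to the surface and $y$ a Lipschitz function of $w$.

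Let $F_0$ be the functional for $a_0$. It is constant on the surface, and we subtract this constant from $F_0$, $F$ and $J_k^*$.

Use hyperbolic polar coordinates about $o$, writing $x=(2+s,\vartheta)$ and $y=(1+t,\varphi)$. Put $\mu=1-20i$ and $a=a_0+b$, where $b=0$ for $s\le0$ and

$$b=-\varrho\,\chi_0(s)\operatorname{Re}\big(2e^{-1/s}+\mu^{7/2}e^{-\mu/s-i\vartheta}\big)\qquad(s>0).$$

The smooth cutoff $\chi_0$ is a positive constant near $0$, vanishes for $s\ge1$, and is small enough that $a>0$. Then $a$ is smooth, and the $u_y$ with $t=0$ are still solutions. For $t>0$ define

$$R(y)=-\tfrac12\int b\,(u_y)_+^2,\qquad\varepsilon=e^{-1/t},\qquad\omega=20/t-\varphi.$$

**LEMMA 6.4.** *As $t\downarrow0$, the following hold uniformly in $\varphi$ and in $w=W_y+z$ with $\|z\|\le\varepsilon^{1/2}$:*

*(a) $R(y)=c_1t^7\varepsilon\,(2+\cos\omega+o(1))$, with $c_1>0$.*

*(b) $F(w)=F_0(w)+R(y)+O(\varepsilon^{5/4})$ and $c\|z\|^2\le F_0(w)\le C\|z\|^2$. Moreover, $\|z\|\le C(\|F'(w)\|+\varepsilon)$.*

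*(c) $F'(w)\ne0$.*

*Proof.* (a) The hyperbolic law of cosines reads

$$\cosh d(x,y)=\cosh(1+s-t)+\sinh(2+s)\sinh(1+t)\big(1-\cos(\vartheta-\varphi)\big).$$

Substitute $s=t-t^2\alpha$ and $\vartheta=\varphi+t\tau$. On the support of the integrand, $0<\alpha<1/t$, $\tau^2\le C\alpha$ and $(u_y)_+\le Ct^2\alpha$. As $t\downarrow0$,

$$t^{-2}(u_y)_+\to|U'(1)|\big(\alpha-\tfrac12\tau^2\sinh2\big)_+,\qquad\partial_tu_y\to|U'(1)|.$$

Moreover $e^{\mu/t-\mu/s}\to e^{-\mu\alpha}$, with modulus at most $e^{-\alpha}$. Dominated convergence reduces the oscillating term to a multiple of $\int_0^\infty\alpha^{5/2}e^{-\mu\alpha}d\alpha=\text{const}\cdot\mu^{-7/2}$. The other term is the same with $\mu=1$. This proves (a).

The same computation for $\partial_tR=-\int b(u_y)_+\partial_tu_y$ multiplies the two terms by $\mu t^{-2}$ and $t^{-2}$, respectively. By rotation invariance, $R$ is a trigonometric polynomial of degree one in $\varphi$, so (a) may be differentiated in $\varphi$. Since $\operatorname{Re}(\mu e^{i\omega})=\cos\omega+20\sin\omega$, we get

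$$t^2\partial_tR-20\,\partial_\varphi R=(1+o(1))R.\tag{6.5}$$

(b) Let $\mathbf 1_y$ be the indicator of $\{u_y>0\}$. For $\xi\in H^1$ we have

$$\|(u_y+\xi)_+-(u_y)_+-\mathbf 1_y\xi\|_2\le C\|\xi\|_{H^1}^{5/4},\tag{6.6}$$

$$\|b\,[(u_y+\xi)_+-(u_y)_+]\|_2\le C\varepsilon\|\xi\|_{H^1}+Ct^{-4}\|\xi\|_{H^1}^3.\tag{6.7}$$

For (6.6), bound the integrand by $|\xi|^{5/4}|u_y|^{-1/4}$, and use $|u_y|^{-1/4}\in L^3$ with the Sobolev embedding. For (6.7), note that $|b|\le C\varepsilon$ where $s\le t+t^2$. Elsewhere $u_y\le-ct^2$, so $(u_y+\xi)_+\le Ct^{-4}|\xi|^3$.

The function minimized in (6.2) is uniformly strongly convex near $\beta_0$, for either weight. In particular $|\beta_{a_0}(w)-\beta_0|\le C\|z\|$. By (6.6) and the current constraint, $F_0'(w)=Q_yz+O(\|z\|^{5/4})$, where

$$\langle Q_yz,z\rangle=\|z\|^2-\int a_0\mathbf 1_y(z-\bar z)^2$$

and $\bar z$ is the mean of $z$ for the measure $a_0\mathbf 1_y\,dx$.

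We claim that $Q_y\ge0$, with kernel the tangent plane. By conformal invariance, we may separate variables in a disc centered at $y$.

- In angular mode one, the tangent fields lie in the kernel and have radial factor $U'$, which has one sign. They are therefore the ground states.
- Higher modes are then strictly positive.
- A radial eigenfunction, $-\Delta z=\Lambda a_0\mathbf 1_y(z-\bar z)$, has $z-\bar z=0$ on a circle of radius less than $1$. Domain monotonicity gives $\Lambda>1$.

Since $Q_y$ is a compact perturbation of the duality map, $\langle Q_yz,z\rangle\ge c\|z\|^2$ for normal $z$. This gives the bounds on $F_0$, and also $\|z\|\le C\|F_0'(w)\|$.

Now put $u=w+\beta_{a_0}(w)$. By (6.7), $\|bu_+\|_2\le C\varepsilon$ and $-\frac12\int bu_+^2=R+O(\varepsilon^{5/4})$. Strong convexity in (6.2) then gives

$$|\beta_a(w)-\beta_{a_0}(w)|\le C\varepsilon,\qquad F(w)=F_0(w)-\tfrac12\int bu_+^2+O(\varepsilon^2).$$

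Hence also $\|F'(w)-F_0'(w)\|\le C\varepsilon$, and (b) follows.

(c) Suppose that $F'(w)=0$, and put $u=w+\beta_a(w)$. The preceding estimates give $\|u-u_y\|_{H^1}\le C\varepsilon$. Let $\psi$ be $\partial_tW_y$ or $\partial_\varphi W_y$. Then $-\Delta\psi=a_0\mathbf 1_y\psi$ and $\int a_0\mathbf 1_y\psi=0$. Testing $-\Delta u=au_+$ with $\psi$ gives

$$\int bu_+\psi=-\int a_0(u_+-\mathbf 1_yu)\psi.$$

By (6.6) and (6.7), both derivatives of $R$ are $O(\varepsilon^{5/4})$. This contradicts (6.5) and (a). □

*Proof of Theorem 6.1.* Write $w_{k+1}=W_{y_k}+z_k$ and $R_k=R(y_k)$. Fix a small $t_*>0$, depending on $\lambda$. We show that, if $t_0$ is small enough, the conditions

$$0<t_k<t_*,\qquad\|z_k\|<\varepsilon_k^{1/2},\qquad J_k^*<\tfrac32R_k\tag{6.8}$$

propagate from $k=0$ to all $k$. They are open conditions on $p_0$. They hold for $p_0=a_0(u_y)_+$ with $t$ small, since then $z_0=0$ and $J_0^*=R(y)+O(\varepsilon^2)$.

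Assume (6.8) at step $k$. By (6.3) and Lemma 6.4,

$$c\|z_k\|^2+c\|\delta_k\|_2^2+(1-o(1))R_k\le J_k^*.\tag{6.9}$$

Thus $\|z_{k+1}\|$ and $|y_{k+1}-y_k|$ are $O(R_k^{1/2})=o(\varepsilon_k^{1/2})$. It follows that $t_{k+1}>0$, that $R_{k+1}=(1+o(1))R_k$, and that the second condition persists. Since $R_{k+1}\le2J_0^*$, we also have $t_{k+1}<t_*$ when $t_0$ is small.

If $J_k^*\le\frac54R_k$, the third condition clearly persists. Otherwise, (6.3) and Lemma 6.4(b) give

$$\tfrac14R_k\le J_k^*-R_k\le CD_k+C\|z_k\|^2+o(R_k)\le C'D_k+o(R_k).$$

So $D_k\ge cR_k$, and $J_{k+1}^*\le(\frac32-c)R_k<\frac32R_{k+1}$. This proves (6.8) for all $k$.

The $p_k$ are bounded in $L^2$ and $D_k\to0$. Hence $w_k$ is precompact, and its limit points are critical for $F$. Lemma 6.4(c) forces $t_k\to0$, and then $z_k\to0$. By (6.8) and (6.9),

$$R_j\le\big(\tfrac32+o(1)\big)R_k\qquad(j\ge k\to\infty).\tag{6.10}$$

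Suppose that some point of the circle $t=0$ is not a limit point of $y_k$. The increments of $\varphi_k$ and of $1/t_k$ tend to zero. So $\varphi_k$ eventually stays in an interval of length less than $2\pi$, and $\omega_k\to\infty$ with increments tending to zero.

For large $n$, choose $k<j$ with $\omega_k=(2n-1)\pi+o(1)$ and $\omega_j=2n\pi+o(1)$. Then $|1/t_j-1/t_k|\le3\pi/20+o(1)$. Lemma 6.4(a) gives

$$R_j/R_k\ge3e^{-3\pi/20}-o(1)>1.8,$$

which contradicts (6.10). The limit set is therefore the whole curve $\{W_y:t=0\}$. Its solutions $u_y$ have the stated properties, because $U'(1)\ne0$ and $\beta_0<0$. □

## References

1. P.-A. Absil, R. Mahony & B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, v. 16, 2005, pp. 531–547.
2. H. Attouch & J. Bolte, "On the convergence of the proximal algorithm for nonsmooth functions involving analytic features," *Math. Program.*, v. 116, 2009, pp. 5–16.
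3. H. Berestycki & H. Brézis, "On a free boundary problem arising in plasma physics," *Nonlinear Anal.*, v. 4, 1980, pp. 415–436.
4. H. Berestycki & L. Nirenberg, "On the method of moving planes and the sliding method," *Bol. Soc. Brasil. Mat.*, v. 22, 1991, pp. 1–37.
5. A. Chambolle, I. Mazari-Fouquer & Y. Privat, "Stability of optimal shapes and convergence of thresholding algorithms in linear and spectral optimal control problems," arXiv preprint, 2023.
6. R. Chill, "On the Łojasiewicz–Simon gradient inequality," *J. Funct. Anal.*, v. 201, 2003, pp. 572–601.
7. A. Danielski & A. Shnirelman, "Complex analytic structure of stationary flows of an ideal incompressible fluid," arXiv preprint.
8. M. Engelstein, L. Spolaor & B. Velichkov, "Uniqueness of the blowup at isolated singularities for the Alt–Caffarelli functional," *Duke Math. J.*, v. 169, 2020, pp. 1541–1601.
9. E. Feireisl & F. Simondon, "Convergence for semilinear degenerate parabolic equations in several space dimensions," *J. Dynam. Differential Equations*, v. 12, 2000, pp. 647–673.
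10. E. Fernández-Cara & C. Moreno, "Critical point approximation through exact regularization," *Math. Comp.*, v. 50, 1988, pp. 139–153.
11. P. Hartman & A. Wintner, "On the local behavior of solutions of non-parabolic partial differential equations," *Amer. J. Math.*, v. 75, 1953, pp. 449–476.
12. D. Kinderlehrer & L. Nirenberg, "Regularity in free boundary problems," *Ann. Scuola Norm. Sup. Pisa*, v. 4, 1977, pp. 373–391.
13. S. Łojasiewicz, *Ensembles semi-analytiques*, I.H.E.S., 1965.
14. J. Palis & W. de Melo, *Geometric Theory of Dynamical Systems*, Springer-Verlag, New York, 1982.
15. P. Poláčik & F. Simondon, "Nonconvergent bounded solutions of semilinear heat equations on arbitrary domains," *J. Differential Equations*, v. 186, 2002, pp. 586–610.
16. L. Simon, "Asymptotics for a class of non-linear evolution equations, with applications to geometric problems," *Ann. of Math.*, v. 118, 1983, pp. 525–571.
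17. R. Temam, "A nonlinear eigenvalue problem: The shape at equilibrium of a confined plasma," *Arch. Rational Mech. Anal.*, v. 60, 1975, pp. 51–73.
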